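\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\XC}{\mathcal X}
\newcommand{\FC}{\mathcal F}
\newcommand{\MC}{\mathcal M}
\newcommand{\TC}{\mathcal T}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Lp}{\mathsf L^{+}}
\newcommand{\Lm}{\mathsf L^{-}}
\newcommand{\Rp}{\mathsf R^{+}}
\newcommand{\Rm}{\mathsf R^{-}}
\newcommand{\cl}[1]{\textnormal{\textsc{#1}}}

\begin{document}
\begin{frontmatter}

\title{The Complexity of Verification in Infinite Argumentation Frameworks Specified by Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baroni, Cerutti, Dunne and Giacomin specify an infinite argumentation framework by a finite automaton and an attack expression. Their main theorem states that, for a regular set of arguments, conflict-freeness, acceptability, admissibility, stability and completeness are decidable and the characteristic function is computable. It gives no complexity bounds and does not cover grounded or preferred extensions. We determine the cost of every part of this theorem. Conflict-freeness is \cl{pspace}-complete and the other four decision problems are \cl{expspace}-complete. The value of the characteristic function has a left-to-right deterministic automaton of doubly exponential size, and this is optimal. Verifying a grounded or preferred extension is $\Pi^1_1$-complete. We then classify these decision problems for all sixteen fragments obtained by allowing or forbidding the four operations that add or delete letters at an end of a word. Each case is shown to be undecidable or complete for \cl{pspace}, \cl{exptime} or \cl{expspace}. Finally, we show that existence of a stable extension is not semi-decidable even for finitary specifications, which answers a question of the same authors.
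\end{abstract}

\end{frontmatter}

\section{Introduction}

Dung's theory of abstract argumentation frameworks (\cl{af}s) \cite{Dung} allows infinitely many arguments, but an algorithm can work with an infinite framework only through a finite description. Baroni, Cerutti, Dunne and Giacomin \cite{BCDG} proposed such a description, the \emph{\cl{af} specification}. The arguments are the words of a regular language, and an \emph{attack expression} says how the attackers of a word are obtained from it. Their main computational result is that several standard tests on a regular set $S$ of arguments remain decidable, and that an automaton for the set $\FC(S)$ of arguments acceptable to $S$ can be built.

The conclusions of \cite{BCDG} ask for the computational complexity of these tests and the size of the automata involved. They also ask whether existence of a stable extension is semi-decidable for finitary specifications and, if it is not, which fragments are decidable. Moreover, grounded and preferred semantics are absent from the main theorem. Later work has classified reasoning in \emph{computable} frameworks \cite{ASM24,ASMfin,ASMgr,XuLuo}. Its lower bounds use programs to describe attacks, so they do not settle these questions for attack expressions.

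The present paper answers them. We give matching upper and lower bounds for every part of the main theorem of \cite{BCDG}, and show that verification for the two missing semantics is $\Pi^1_1$-complete. We also locate the source of the difficulty. Four operations of the formalism add or delete letters at an end of a word. For each subset of these operations, with the remaining operations always allowed, we determine which verification problems are decidable and give the exact complexity of those that are.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:structure} develops the structural properties of attack expressions that we need, and Section~\ref{sec:main} states the main results. These are applied to examples in Section~\ref{sec:examples} and compared with the literature in Section~\ref{sec:related}; Section~\ref{sec:conclusions} lists remaining questions. Standard tools are recalled in \ref{app:tools}, and all proofs are in \ref{app:proofs}.

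\section{Background notions}\label{sec:background}

\subsection{Argumentation frameworks}

\begin{defn}
An \cl{af} is a set $\XC$ with a binary relation $\to$, where $u\to v$ is read ``$u$ attacks $v$''. It is \emph{finitary} if each argument has finitely many attackers. For $S\subseteq\XC$, let $S^+$ be the set of arguments attacked by a member of $S$. The arguments \emph{acceptable} to $S$ form the set
\[
\FC(S)=\XC\setminus(\XC\setminus S^+)^+ .
\]
The set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$. A conflict-free set $S$ is \emph{admissible} if $S\subseteq\FC(S)$, \emph{complete} if $S=\FC(S)$, and \emph{stable} if $S\cup S^+=\XC$. The \emph{preferred} extensions are the maximal admissible sets, and the \emph{grounded} extension is the least fixed point of $\FC$.
\end{defn}

We use the following facts from \cite{Dung}. Every admissible set lies in a preferred extension. The preferred extensions are the maximal complete ones, the grounded extension is the least complete one, and stable extensions are preferred.

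\subsection{Formal languages and \cl{af} specifications}

We write \cl{nfa} and \cl{dfa} for nondeterministic and deterministic finite automata. They read from left to right unless stated otherwise.\footnote{The definition in \cite{BCDG} has automata read from right to left. This does not affect the complexity of the decision problems. It does affect the size of a \cl{dfa} for $\FC(S)$, and Theorem~\ref{thm:size} treats both conventions.} The reversal of a word $z$ is $\tilde z$. For an alphabet $\Delta$, the set of non-empty words is $\Delta^+$. Throughout, $D=\{0,1\}$. For languages $K,T$ put
\[
T/K=\{w: wy\in T\text{ for some }y\in K\},\quad
K^{-1}T=\{w: yw\in T\text{ for some }y\in K\}.
\]
The operations $hd$ and $tl$ respectively keep and delete the first letter of each non-empty word of a language, and discard the empty word.

\begin{defn}[\cite{BCDG}]
The \emph{attack expressions} over an alphabet $\Sigma$ are generated by
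\[
p::=\sigma\mid I\mid p\cup p\mid p\cap K\mid K/p\mid hd(p)\mid K\cdot p\mid tl(p)\mid p\cdot K\mid p/K,
\]
where $\sigma\in\Sigma$ and $K$ is a regular expression. For a word $v$, the language $\underline p(v)$ is the value of $p$ when $I$ denotes $\{v\}$. An \emph{\cl{af} specification} is a pair $\langle\MC,a\rangle$ of a finite automaton and an attack expression. Its arguments are $\XC=L(\MC)$, and for $u,v\in\XC$ we have $u\to v$ iff $u\in\underline a(v)$.
\end{defn}

An instance of our problems consists of a specification and, where relevant, an automaton for a set $S\subseteq\XC$ and a word $x\in\XC$. Its \emph{size} $n$ is its total length, with all regular expressions written out. Input automata may be nondeterministic; our lower bounds need only deterministic ones.

The problem $\cl{ver}_\sigma$, for $\sigma\in\{\mathit{cf},adm,stab,comp,gr,pr\}$, asks whether $S$ is, respectively, conflict-free, admissible, stable, complete, grounded or preferred. The problem \cl{acc} asks whether $x\in\FC(S)$. We call \cl{acc}, $\cl{ver}_{adm}$, $\cl{ver}_{stab}$ and $\cl{ver}_{comp}$ the \emph{basic problems}. Finally, $\cl{ca}_{adm}$ asks whether $x$ is \emph{credulously accepted}, i.e.\ belongs to an admissible set, and $\cl{exist}_{stab}$ asks whether a stable extension exists.

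\begin{fact}[{\cite[Section 6]{BCDG}}]\label{fact:source}
\mbox{}
\begin{enumerate}
\item[a.] $\cl{ver}_{\mathit{cf}}$ and the basic problems are decidable, and a \cl{dfa} for $\FC(S)$ is computable.
\item[b.] For finitary specifications, the complements of $\cl{ca}_{adm}$ and $\cl{exist}_{stab}$ are semi-decidable.
\end{enumerate}
\end{fact}

\section{The Structure of Attack Expressions}\label{sec:structure}

\subsection{Shifts and fragments}

\begin{defn}
The four \emph{shifts} are the operations
\[
\Lp:\ K\cdot p,\qquad \Lm:\ tl(p),\qquad \Rp:\ p\cdot K,\qquad \Rm:\ p/K .
\]
For $O\subseteq\{\Lp,\Lm,\Rp,\Rm\}$, an \emph{$O$-expression} is an attack expression all of whose shifts belong to $O$. An \emph{$O$-specification} is one whose attack expression is an $O$-expression.
\end{defn}

Let $\pre_p(T)=\{v:\underline p(v)\cap T\neq\emptyset\}$. For $Z\subseteq\XC$ we then have
\begin{equation}\label{eq:F}
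Z^+=\XC\cap\pre_a(Z),\qquad \FC(Z)=\XC\setminus\pre_a(\XC\setminus\pre_a(Z)).
\end{equation}
The next rules follow directly from the definitions.

\begin{fact}[{\cite[Section 5]{BCDG}}]\label{fact:pre}
We have $\pre_I(T)=T$ and $\pre_{p\cup q}(T)=\pre_p(T)\cup\pre_q(T)$. The set $\pre_\sigma(T)$ is $\Sigma^*$ if $\sigma\in T$ and is empty otherwise. In the remaining cases $\pre_q(T)=\pre_p(T')$, where
\[
\begin{array}{c|ccccccc}
q& K\cdot p& tl(p)& p\cdot K& p/K& p\cap K& K/p& hd(p)\\ \hline
T'& K^{-1}T& \Sigma T& T/K& TK& T\cap K& T^{-1}K& (T\cap\Sigma)\Sigma^*
\end{array}
\]
\end{fact}

\subsection{A normal form}

The formalism is asymmetric: an expression can delete a suffix of any length, but only boundedly many letters in front of a part that it retains. To exploit this we use finite transducers with four kinds of move. An $\mathsf r$-move reads a letter, a $\mathsf w$-move writes a letter, a $\mathsf c$-move reads a letter and writes the same letter, and a silent move does neither. A run is \emph{$m$-tidy} if its non-silent moves follow the pattern
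\[
\mathsf w^*\,\mathsf r^{d}\,\mathsf c^*\,\mathsf w^*\,\mathsf r^*\qquad\text{for some }d\le m .
\]

\begin{example}
Let $a=(0\cdot tl(I))/1^*$. Then $\underline a(1011)=\{0011,001,00\}$. The attacker $00$ is produced by writing $0$, reading $1$, copying $0$ and reading $11$. This gives the $1$-tidy pattern $\mathsf{wrcrr}$.
\end{example}

\begin{propn}\label{prop:transducer}
For each attack expression $p$ of length $m$ there is a transducer $\TC_p$ accepting exactly the input--output pairs $(v,u)$ with $u\in\underline p(v)$, and every such pair has an $m$-tidy accepting run. The states of $\TC_p$ are coded by $O(m)$ bits. Its initial states, final states and transitions can be recognised in polynomial space.
\end{propn}

Cutting tidy runs into their five phases gives the normal form.

\begin{propn}\label{prop:normal}
Given a specification $\langle\MC,a\rangle$ of size $n$, one can compute in time $2^{O(n)}$ a family of \cl{nfa}s for languages $U_\tau,X_\tau,W_\tau,V_\tau,Y_\tau$ such that $X_\tau\subseteq\Sigma^{d_\tau}$ for some $d_\tau\le n$ and, for every $T\subseteq\Sigma^*$,
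\begin{equation}\label{eq:normal}
\pre_a(T)=\bigcup_\tau X_\tau\cdot\bigl(W_\tau\cap((U_\tau^{-1}T)/V_\tau)\bigr)\cdot Y_\tau .
\end{equation}
\end{propn}

\subsection{Comparing distant blocks}

Our exponential lower bounds come from the fact that an expression can use the left end of a word as memory while consuming the word from the right. For regular expressions $A,B,C$ and $k\geq1$ let
\[
\Eq_k(A,B,C)=\bigcup_{z\in D^k}A\,\tilde z\,B\,z\,C .
\]

\begin{propn}\label{prop:eq}
Fix alphabets $D\subseteq\Delta\subsetneq\Sigma$, and let $A,B,C$ be regular expressions over $\Delta$ of total length $m$. There is an attack expression $e$ of length $O(k+m)$ with
\[
\{v\in\Delta^*:\underline e(v)\neq\emptyset\}=\Eq_k(A,B,C).
\]
There is also a $\{\Lp,\Rm\}$-expression of length $O(k^2+m)$ with this property. Both are constructible in time polynomial in $k+m$.
\end{propn}

\section{The Complexity of Computing with \cl{af} Specifications}\label{sec:main}

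We can now state the main result. The unrestricted formalism belongs to the last row of Table~\ref{tab:main}.

\begin{thm}\label{thm:main}
Let $O\subseteq\{\Lp,\Lm,\Rp,\Rm\}$. On $O$-specifications:
\begin{enumerate}
\item[a.] $\cl{ver}_{\mathit{cf}}$ is \cl{pspace}-complete.
\item[b.] Each basic problem is \cl{expspace}-complete if $\{\Lp,\Rm\}\subseteq O$, and \cl{pspace}-complete otherwise.
\item[c.] $\cl{ver}_{gr}$ and $\cl{ver}_{pr}$ have the complexity shown in Table~\ref{tab:main}. The column for $\cl{ver}_{pr}$ also holds for the complements of $\cl{ca}_{adm}$ and $\cl{exist}_{stab}$.
\end{enumerate}
\end{thm}

\begin{table}[htb]
\centering\small
\begin{tabular}{|c|l|c|c|c|}
\hline
 & Shifts allowed & Basic problems & $\cl{ver}_{gr}$ & $\cl{ver}_{pr}$\\ \hline
1 & $\emptyset$, $\{\Lm\}$, $\{\Rm\}$ & \cl{pspace} & \cl{pspace} & \cl{pspace}\\ \hline
2 & $\{\Lp\}$, $\{\Lp,\Lm\}$, & \cl{pspace} & \cl{exptime} & \cl{exptime}\\
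  & $\{\Rp\}$, $\{\Rp,\Rm\}$ & & & \\ \hline
3 & $\{\Lp,\Rp\}$ & \cl{pspace} & \cl{exptime} & undecidable\\ \hline
4 & $\{\Lm,\Rm\}$ & \cl{pspace} & undecidable & undecidable\\ \hline
5 & $\{\Lm,\Rp\}$, $\{\Lp,\Lm,\Rp\}$, & \cl{pspace} & $\Pi^1_1$ & $\Pi^1_1$\\
  & $\{\Lm,\Rp,\Rm\}$ & & & \\ \hline
6 & every $O\supseteq\{\Lp,\Rm\}$ & \cl{expspace} & $\Pi^1_1$ & $\Pi^1_1$\\ \hline
\end{tabular}
\caption{The sixteen fragments. A class denotes completeness under many-one reductions, which run in polynomial time except in the case of $\Pi^1_1$.}
\label{tab:main}
\end{table}

The bound for complete extensions needs a comment. Proposition~\ref{prop:transducer} costs one exponential, and determinising for the two complementations in \eqref{eq:F} costs two more. This gives a triply exponential automaton and a test in doubly exponential space. Proposition~\ref{prop:normal} saves one exponential, because the factors $X_\tau$ have fixed length. The next theorem shows that nothing more can be saved, and that the saving in automaton size depends on the direction of reading.

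\begin{thm}\label{thm:size}
For unrestricted specifications the following hold.
\begin{enumerate}
\item[a.] Each basic problem can be decided in space $2^{O(n)}$. None can be decided in space $2^{o(n)}$, even for certain fixed $\Sigma$, $\XC$, $S$ and $x$. For the three verification problems, the lower bound holds even when each argument has at most one attacker.
\item[b.] A \cl{dfa} for $\FC(S)$ with $2^{2^{O(n)}}$ states can be constructed in time $2^{2^{O(n)}}$. Hence there is a right-to-left \cl{dfa} with $2^{2^{2^{O(n)}}}$ states.
\item[c.] For each $k\ge1$ there is an instance of size $O(k)$ for which every \cl{nfa} for $\FC(S)$ has at least $2^{2^k}$ states, and every right-to-left \cl{dfa} for $\FC(S)$ has at least $2^{\binom{2^k}{2^{k-1}}}$ states.
\end{enumerate}
\end{thm}

The procedure of \cite{BCDG} for constructing the grounded extension is stated for finitary frameworks and need not terminate. We can say exactly which fragments admit a terminating one. No finitariness assumption is needed.

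\begin{thm}\label{thm:grounded}
There is an algorithm that returns a finite automaton for the grounded extension of every $O$-specification if and only if $O$ belongs to rows 1--3 of Table~\ref{tab:main}.
\end{thm}

Finally, the semi-decision procedures of Fact~\ref{fact:source}(b) cannot be turned into decision procedures.

\begin{thm}\label{thm:finitary}
Within the class of finitary specifications, $\cl{exist}_{stab}$ and $\cl{ca}_{adm}$ are $\Pi^0_1$-complete, and hence not semi-decidable. This holds already for finitary $\{\Lp,\Rp\}$-specifications.
\end{thm}

\section{The Classification at Work}\label{sec:examples}

\begin{example}
Take $\XC=\{0^i:i\geq1\}$ and $a=tl(I)$, the chain in which $0^i$ attacks $0^{i+1}$. As observed in \cite{BCDG}, the iterates $\FC^i(\emptyset)$ never stabilise. This is a $\{\Lm\}$-specification, so it belongs to row 1. The method of Lemma~\ref{lem:row1} produces a single candidate for a complete extension, namely $0(00)^*$, which is therefore the grounded extension.
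\end{example}

\begin{example}
The four case studies of \cite[Section 7]{BCDG} are the Caminada--Verheij framework, Dung's logic program, a negotiation and an ambient intelligence scenario. Their only shifts are $\Rp$ and $\Lm$, which suggests row 5. However, $tl$ is applied only to powers of a single letter, where $tl(p)$ can be replaced by $p/\Sigma$. All four therefore have $\{\Rp,\Rm\}$-specifications, which belong to row 2. One terminating algorithm computes all their grounded extensions, including those of the two non-finitary examples.
\end{example}

\section{Related Work}\label{sec:related}

The closest work is \cite{BCDG}, from which we take the formalism, the questions and Facts~\ref{fact:source} and~\ref{fact:pre}. For computable frameworks, Andrews and San Mauro show that $\cl{ca}_{adm}$ and $\cl{exist}_{stab}$ are $\Sigma^1_1$-complete \cite{ASM24}, that they are $\Pi^0_1$-complete in the computably finitary case \cite{ASMfin}, and that grounded acceptance is $\Pi^1_1$-complete \cite{ASMgr}. Xu and Luo \cite{XuLuo} study grounded and preferred semantics for computably finitary frameworks. Our undecidability results show that these degrees of difficulty already arise from attack expressions with two shifts. In particular, our $\Pi^1_1$-hardness proof implements the tree frameworks of \cite{ASMgr} with a queue. These papers do not address the resource bounds or the fragments studied here.

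Several of our methods come from the theory of infinite graphs. By Proposition~\ref{prop:transducer}, specified frameworks are rational graphs, on which modal formulas define effectively regular sets; see Bekker and Goranko \cite{BG}. Problems complete for analytical classes are known for automatic graphs \cite{KL}. Rewriting at both ends of a word has been studied in \cite{Altenbernd,KKO}. Rewriting at one end gives the prefix-recognisable graphs, whose monadic theory is decidable \cite{Caucal}, so decidability in rows 1--2 is to be expected. Our \cl{exptime} bound for row 2 adapts the two-way automata method of Kupferman and Vardi \cite{KV} to nested attack expressions.

The \cl{expspace} lower bound describes erroneous computations in the manner of Meyer and Stockmeyer \cite{MS}, with mirrored addresses as in F\"urer \cite{Furer}. The \cl{nfa} lower bound is a fooling set argument \cite{Birget}. The gadget that turns credulous acceptance into an existence question is familiar from finite frameworks, cf.\ \cite{DT}.

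\section{Further Work and Conclusions}\label{sec:conclusions}

We have replaced the decidability statements in the main theorem of \cite{BCDG} by exact bounds, and determined for which sets of shifts that theorem extends to grounded and preferred semantics. If all shifts act on the same end of a word, every decision problem considered here is in \cl{exptime}. Any pair of shifts acting on opposite ends makes preferred verification undecidable.

We have not determined the degrees of the three entries marked ``undecidable'' in Table~\ref{tab:main}. Nor have we classified all fragments under the additional assumption of finitariness, or treated other semantics such as the semi-stable one.

\appendix

\section{Automata and Complexity}\label{app:tools}

We use Savitch's theorem, the space hierarchy theorem and standard constructions on finite automata without further comment \cite{HU}. A regular expression of length $m$ has an \cl{nfa} with at most $m+1$ states and no $\varepsilon$-moves. We also need the following results.

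\begin{fact}\label{fact:tools}
\mbox{}
\begin{enumerate}
\item[a.] It is \cl{pspace}-complete to decide whether a regular expression over $\Delta$ contains $\Delta^+$ \cite{MS}, and whether a list of regular expressions has a common non-empty word \cite{Kozen,MNS}.
\item[b.] Alternating polynomial space equals \cl{exptime} \cite{CKS}.
\item[c.] Emptiness of two-way alternating parity automata on infinite labelled $k$-ary trees is decidable in time exponential in $k$ and the size of the automaton \cite{Vardi}.
\item[d.] A set definable in monadic second-order logic in the tree $\Sigma^*$, with successors $v\mapsto v\sigma$, is regular, and an automaton for it is computable from the definition \cite{Rabin}.
\item[e.] Post's correspondence problem is $\Sigma^0_1$-complete \cite{HU}. It asks, given morphisms $g_0,g_1:\Theta^*\to D^*$, whether they agree on a non-empty word.
\item[f.] For each $\Pi^1_1$ set $A$ there is a uniformly computable sequence of trees $T_i\subseteq\mathbb N^*$ such that $i\in A$ iff $T_i$ has no infinite branch \cite[Chapter 16]{Rogers}.
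\end{enumerate}
\end{fact}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section \ref{sec:structure}}

\begin{proof}[Proof of Proposition~\ref{prop:transducer}]
We use induction on the expression. The transducer for $I$ copies its input. The one for $\sigma$ writes $\sigma$ and then reads its input. For a union, take the disjoint union of the transducers. To \emph{mute} a move is to suppress its output, so that $\mathsf w$ becomes silent and $\mathsf c$ becomes $\mathsf r$. The other cases are as follows.
\begin{itemize}
\item $p\cap K$: run an \cl{nfa} for $K$ on the output of $\TC_p$. Patterns are unchanged.
\item $K\cdot p$: write a word of $K$, then run $\TC_p$. This lengthens the first $\mathsf w$-block.
\item $p\cdot K$: suspend $\TC_p$ at a guessed moment, write a word of $K$, and resume, allowing only $\mathsf r$-moves and silent moves. Suspending a tidy run just before its final $\mathsf r$-block gives a tidy run.
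\item $p/K$: mute all moves from a guessed moment on, and check that the suppressed output is in $K$. A prefix of a tidy pattern followed by $\mathsf r$-moves is tidy.
\item $hd(p)$: require an output letter and mute all moves after the first such letter. Tidiness is preserved for the same reason.
\item $K/p$: write a word $u$, run $\TC_p$ muted, and check that $u$ followed by the suppressed output is in $K$. The pattern is $\mathsf w^*\mathsf r^*$.
\item $tl(p)$: require a move with output and mute the first one. In a tidy run, either a $\mathsf w$-move disappears or the first $\mathsf c$-move becomes an $\mathsf r$-move. Thus $d$ grows by at most one.
\end{itemize}
Each step adds to the state a bounded number of flags and at most one state of an \cl{nfa} for $K$. Hence $O(m)$ bits suffice. Initial states, final states and transitions are recognised by a recursion of depth at most $m$ that uses polynomial space at each level.
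\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Construct $\TC_a$ explicitly, following the induction above; this takes time $2^{O(n)}$. Let $\tau=(d,q_1,q_2,q_3,q_4)$ range over $0\le d\le n$ and quadruples of states. Allowing silent moves throughout, define the following sets:
\begin{itemize}
\item $U_\tau$, the words written by $\mathsf w$-moves from an initial state to $q_1$;
\item $X_\tau$, the words of length $d$ read by $\mathsf r$-moves from $q_1$ to $q_2$;
\item $W_\tau$, the words copied by $\mathsf c$-moves from $q_2$ to $q_3$;
\item $V_\tau$, the words written by $\mathsf w$-moves from $q_3$ to $q_4$;
\item $Y_\tau$, the words read by $\mathsf r$-moves from $q_4$ to a final state.
\end{itemize}
If $u,x,w,v,y$ belong to these five sets respectively, then $\TC_a$ accepts $(xwy,uwv)$. Every accepted pair has a tidy run and so arises in this way. This gives \eqref{eq:normal}.
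\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
Choose a letter $\diamond\in\Sigma\setminus\Delta$ and let $R=0\Sigma^*0+1\Sigma^*1$. Define
\[
p_0=(\diamond\cdot I)/C,\qquad p_{j+1}=((D\cdot p_j)\cap R)/D .
\]
Each step moves a final bit to the front. Thus, for $v\in\Delta^*$,
\[
\underline{p_j}(v)=\{z\diamond w: z\in D^j,\ v\in wzC\}.
\]
No word of $B$ contains $\diamond$, so $r_0=p_k/B$ has value $\{z\diamond w:z\in D^k,\ v\in wBzC\}$. It remains to test whether $w\in A\tilde z$. Put $r_{j+1}=tl(r_j\cap R)/D$. Each step compares the two end letters and removes them, so $e=r_k\cap(\diamond A)$ works and has linear length.

To avoid $tl$, instead intersect $r_0$ successively with $D^k\diamond AD^k$ and with $\Sigma^jR\Sigma^j$ for $0\le j<k$. This performs the same comparisons with total length $O(k^2+m)$.
\end{proof}

\subsection{Proofs of Section \ref{sec:main}: upper bounds}

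\begin{lem}\label{lem:general}
The problem $\cl{ver}_{\mathit{cf}}$ is in \cl{pspace}, the basic problems are decidable in space $2^{O(n)}$, and Theorem~\ref{thm:size}(b) holds.
\end{lem}

\begin{proof}
To find a conflict, guess an accepting run of $\TC_a$ one move at a time, running an automaton for $S$ on its input and another on its output. This takes polynomial space.

Running an automaton for $S$ on the output alone yields an \cl{nfa} for $\pre_a(S)$ with $2^{O(n)}$ states. Remove $\varepsilon$-moves from all automata. Let $h(w)$ be the pair of Boolean transition matrices of $w$ in this \cl{nfa} and in $\MC$. Then $h$ is a monoid morphism, its values have $2^{O(n)}$ bits, and $h(w)$ determines whether $w$ belongs to $T=\XC\setminus\pre_a(S)$.

Given $h(w)$, we can also decide whether $w\in(U_\tau^{-1}T)/V_\tau$. Guess $u\in U_\tau$ and $v\in V_\tau$ letter by letter, maintaining their images, and inspect $h(u)h(w)h(v)$. By Savitch's theorem this takes deterministic space $2^{O(n)}$.

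A \cl{dfa} for the $\tau$-th set in \eqref{eq:normal} now works as follows. It counts the first $d_\tau$ letters and tests them for membership in $X_\tau$ by the subset construction. From then on, writing $w$ for the word read after those letters, it stores:
\begin{itemize}
\item the value $h(w)$;
\item the set of states reached on $w$ by the \cl{nfa} for $W_\tau$;
\item a set of states of the \cl{nfa} for $Y_\tau$, updated on each letter, to which the initial states are added whenever $w\in W_\tau\cap((U_\tau^{-1}T)/V_\tau)$.
\end{itemize}
It accepts if the first test succeeded and the last set contains a final state.

Take the product over the $2^{O(n)}$ indices $\tau$, together with the subset automaton of $\MC$. By \eqref{eq:F} this gives a \cl{dfa} for $\FC(S)$. Its states have $2^{O(n)}$ bits, and its transitions and acceptance condition are computable in space $2^{O(n)}$. It can therefore be written out in time $2^{2^{O(n)}}$. Reversing and determinising gives the right-to-left automaton.

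The subset automata for $S$, $S^+$, $\XC$ and $\{x\}$ obey the same bounds. Each basic problem asks whether a Boolean combination of these sets and $\FC(S)$ is empty. This is a reachability question in the product automaton, decidable in space $2^{O(n)}$.
\end{proof}

For the fragments we work with Fact~\ref{fact:pre} directly. A \emph{global operation} is a map
\[
T\longmapsto\bigcup\{B_j: A_j\cap T\neq\emptyset\},
\]
given by a finite list of pairs of \cl{nfa}s for $A_j,B_j$. The rules for $\sigma$, $hd$ and $K/p$ are global operations of polynomial size. For $\sigma$ take the pair $(\{\sigma\},\Sigma^*)$, and for $hd$ take all pairs $(\{\sigma\},\sigma\Sigma^*)$. For $K/p$, let $j$ range over the states of an \cl{nfa} for $K$, with $A_j$ the words leading to $j$ and $B_j$ the words accepted from $j$.

An \emph{$O$-term} is built from \cl{nfa} constants and a set variable $Z$ using Boolean operations, global operations, and those of
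\[
K^{-1}T\ \ (\Lp),\qquad \Sigma T\ \ (\Lm),\qquad T/K\ \ (\Rp),\qquad TK\ \ (\Rm)
\]
whose label is in $O$. By Fact~\ref{fact:pre}, $\pre_a(T)$ is a union over the leaves of $a$, each contributing a chain of at most $n$ operations applied to $T$. Hence, for an $O$-specification, $Z^+$ and $\FC(Z)$ have $O$-terms of polynomial size.

Reversing all languages turns $\{\Lp,\Lm\}$-terms into $\{\Rp,\Rm\}$-terms, and $\{\Lm\}$-terms into $\{\Rm\}$-terms. In rows 1 and 2 we may therefore assume that only right shifts occur.

\begin{lem}\label{lem:pspace}
If $\Lp\notin O$ or $\Rm\notin O$, emptiness of variable-free $O$-terms is in \cl{pspace}. Consequently so are the basic problems for $O$-specifications.
\end{lem}

\begin{proof}
An innermost global operation can be replaced by a constant once each $A_j\cap T$ has been tested for emptiness. The constant is a union of automata already in the term. Repeating this step, we see that it suffices to treat terms without global operations.

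\smallskip\noindent\textbf{Case 1.} $\Lp\notin O$. We assign to each term a \cl{dfa} whose states have a number of bits linear in the size of the term. Use subset automata for constants and products for Boolean operations. For $\Sigma T$, add an initial state that skips one letter. For $TK$, pair the state for $T$ with a set of states of the \cl{nfa} for $K$, adding its initial states whenever the first component accepts. For $T/K$, keep the automaton for $T$, and call a state accepting if some word of $K$ leads from it to a state accepting for $T$.

The last condition is a reachability question on vertices of polynomial length. Thus transitions and acceptance are computable by a recursion of linear depth with polynomial space per level. Emptiness is one more reachability question. The argument also allows constants given by \cl{dfa}s with states of polynomial length whose transitions and acceptance are computable in polynomial space.

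\smallskip\noindent\textbf{Case 2.} $\Rm\notin O$. Let $h(w)$ be the tuple of Boolean transition matrices of $w$ in all \cl{nfa}s of the term. Write $v\equiv_d v'$ if $v=v'$, or if $v=xw$ and $v'=xw'$ with $|x|=d$ and $h(w)=h(w')$. This is a congruence. A class is named by a word shorter than $d$ or by a pair $(x,h(w))$. Names can be multiplied in polynomial time. Whether a name is that of a word in a given regular language is a reachability question, decidable in polynomial space.

By induction, a subterm with at most $d$ occurrences of the operation $T\mapsto\Sigma T$ is a union of $\equiv_d$-classes. Indeed, Boolean operations and quotients preserve this property for any congruence, and deleting the first letters of $\equiv_d$-equivalent words gives $\equiv_{d-1}$-equivalent words.

The same induction decides whether a given class lies in a subterm. For a constant, inspect the matrices. For $\Sigma T$, reject the empty word, and otherwise delete the first letter and decrease $d$. For $K^{-1}T$ or $T/K$, enumerate the classes meeting $K$, multiply on the appropriate side, and recurse. This uses polynomial space. Enumerating all classes then decides emptiness.
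\end{proof}

\begin{lem}\label{lem:exptime}
In rows 1--2, the problems $\cl{ver}_{gr}$, $\cl{ver}_{pr}$, $\cl{ca}_{adm}$ and $\cl{exist}_{stab}$ are in \cl{exptime}. In row 3, $\cl{ver}_{gr}$ is in \cl{exptime}. In rows 1--3, an automaton for the grounded extension is computable.
\end{lem}

\begin{proof}
Consider $\{\Rp,\Rm\}$-terms. Label each node $v$ of the tree $\Sigma^*$ by its last letter, or by a root mark, and by a bit saying whether $v\in Z$. A tree automaton can check the first part of the labelling. For each term we construct a two-way alternating automaton of polynomial size that accepts from node $v$ iff $v$ belongs to the term.
\begin{itemize}
\item For $Z$, read the bit. For a constant, walk to the root, running its \cl{nfa} backwards.
\item For $TK$, walk upwards along a suffix in $K$, running its \cl{nfa} backwards, and then test $T$.
\item For $T/K$, walk downwards along a word of $K$, and then test $T$.
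\item For a global operation, choose $j$, test $B_j$ at the current node, and also walk to some node and test $A_j$ and $T$ there.
\item For Boolean operations, use alternation and dualisation.
\end{itemize}
An infinite path of a run eventually stays within one walk. It is rejecting if that walk is existential and accepting if it is universal, which is a parity condition.

By Fact~\ref{fact:tools}(c), we can thus decide in exponential time whether some $Z$ satisfies a given Boolean combination of emptiness conditions on terms. This covers $\cl{ca}_{adm}$ and $\cl{exist}_{stab}$. An admissible $S$ fails to be preferred iff some admissible $Z$ properly contains it. A complete $S$ fails to be grounded iff some $Z=\FC(Z)$ does not contain it. These conditions have the same form, and admissibility and completeness of $S$ are covered by Lemma~\ref{lem:pspace}.

All the operations above are also definable in monadic second-order logic on the tree. Hence so is the least fixed point of $\FC$, and Fact~\ref{fact:tools}(d) gives an automaton for it.

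For row 3, let $h$ record the transition matrices in all \cl{nfa}s of the term for $\FC(Z)$, including those of its global operations. The monoid $h(\Sigma^*)$ has exponential size and is computable in exponential time. The only shift operations in the term are quotients. So if $Z$ is a union of fibres of $h$, then so is each subterm, and the relevant fibres are computable in exponential time. The increasing sequence $\FC^i(\emptyset)$ therefore stabilises within $|h(\Sigma^*)|$ steps. This gives a \cl{dfa} of exponential size for the grounded extension, which we compare with $S$.
\end{proof}

\begin{lem}\label{lem:row1}
In row 1, the problems $\cl{ver}_{gr}$, $\cl{ver}_{pr}$, $\cl{ca}_{adm}$ and $\cl{exist}_{stab}$ are in \cl{pspace}.
\end{lem}

\begin{proof}
We work with $\{\Rm\}$-terms and enumerate all complete extensions. In the term for $\pre_a(T)$, let $\loc(T)$ be the union of the chains without global operations. These chains use only $T\mapsto T\cap K$ and $T\mapsto TK$. Hence $\loc$ distributes over unions, and $v\in\loc(\{u\})$ implies that $u$ is a prefix of $v$.

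In any other chain, consider the last global operation applied, and let $H$ be the composition of the operations after it. Since $H$ distributes over unions, the value of the chain is a union of some of the sets $H(B_j)$. So there is a polynomial list of variable-free terms, independent of $T$, such that for every $T$ we have $\pre_a(T)=C\cup\loc(T)$ for some union $C$ of terms in the list.

For each pair $\theta=(C,C')$ of such unions put
\[
F_\theta(Z)=\XC\setminus\bigl(C\cup\loc(\XC\setminus(C'\cup\loc(Z)))\bigr).
\]
Whether $v\in F_\theta(Z)$ depends only on which prefixes of $v$ are in $Z$. Induction on length therefore defines a unique set $Z_\theta$ satisfying
\begin{equation}\label{eq:rec}
v\in Z_\theta\iff v\in F_\theta(Z_\theta\setminus\{v\}).
\end{equation}

Every complete extension $E$ is one of these sets. To see this, use \eqref{eq:F} to choose $\theta$ with $F_\theta(E)=\FC(E)=E$. If $v\notin E$, then $v\notin F_\theta(E)=F_\theta(E\setminus\{v\})$. If $v\in E$, then $v$ does not attack itself, so $v\notin\loc(\{v\})$. Its membership in $F_\theta(E)$ then depends only on its proper prefixes, and $v\in F_\theta(E\setminus\{v\})$. Thus $E$ satisfies \eqref{eq:rec}.

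Each $Z_\theta$ has a \cl{dfa} with states of polynomial length. Apply Case 1 of Lemma~\ref{lem:pspace} to $F_\theta(Z)$, using as the state for $Z$ one bit that says whether the current prefix is in $Z$. Initially, and after each letter, first compute the new state with this bit set to $0$ and see whether it accepts. Then recompute the new state with that answer as the bit. By \eqref{eq:rec}, the bit records membership in $Z_\theta$.

By Case 1 again, emptiness of any $\{\Rm\}$-term at $Z=Z_\theta$ is decidable in polynomial space. We can thus run through all $\theta$, test whether $Z_\theta$ is complete or stable, test whether it contains $x$, and compare it with $S$. The facts recalled in Section~\ref{sec:background} reduce all four problems to these tests.
\end{proof}

\subsection{Proofs of Section \ref{sec:main}: lower bounds for conflict-freeness, the basic problems and automaton size}

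Write $[U\leadsto p]$ for the expression $(\Sigma^*/p)\cap U$. Its value at $v$ is $U$ if $\underline p(v)\neq\emptyset$, and is empty otherwise. In particular, $[U\leadsto I\cap V]$ makes all of $U$ attack all of $V$ without using a shift.

The expressions below have only $I$ at their leaves. Such an expression is restricted to targets in $V$ by replacing $I$ with $I\cap V$, and to attackers in $U$ by intersecting it with $U$. We make these restrictions tacitly. They allow us to add fresh letters as new arguments without creating unintended attacks.

Given an expression $e$, let $AF(e)$ have the arguments $\{s,t\}\cup\Delta^+$, with $s,t$ fresh letters. Every word of $\Delta^+$ attacks $t$, and $s$ attacks those $v\in\Delta^+$ for which $\underline e(v)\ne\emptyset$. This needs no shifts beyond those of $e$. Call $e$ \emph{total} if $s$ attacks all of $\Delta^+$, and put $S=\{s,t\}$, $x=t$. If $e$ is total, then $S$ is stable. Otherwise $t\notin\FC(S)$. Hence each basic problem has a positive answer iff $e$ is total.

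\begin{lem}\label{lem:pspacehard}
The basic problems and $\cl{ver}_{\mathit{cf}}$ are \cl{pspace}-hard for $O=\emptyset$.
\end{lem}

\begin{proof}
The expression $I\cap K$ is total iff $\Delta^+\subseteq K$. For $e=I\cap K_1\cap\dots\cap K_m$, the set $\{s\}\cup\Delta^+$ is conflict-free in $AF(e)$ iff the $K_i$ have no common non-empty word. Apply Fact~\ref{fact:tools}(a).
\end{proof}

\begin{lem}\label{lem:expspacehard}
The basic problems are \cl{expspace}-hard for $O=\{\Lp,\Rm\}$, and the lower bounds of Theorem~\ref{thm:size}(a) hold.
\end{lem}

\begin{proof}
Fix a deterministic one-tape machine using exponential space, and let $y$ be an input. Choose $k\ge\max(2,|y|)$, polynomial in $|y|$, such that the input and the computation fit in $N-2$ cells, where $N=2^k$. Write each configuration as $\$$ followed by $N-1$ letters, with the state attached to the scanned cell, and let a halting configuration repeat forever. The computation becomes a sequence $\gamma_0\gamma_1\cdots$ over a fixed alphabet $\Gamma$ satisfying
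\[
\gamma_0\cdots\gamma_N\in\$\,\hat y\,\Box^*\,\$,\qquad
\gamma_{i+N}=f(\gamma_{i-1},\gamma_i,\gamma_{i+1})\quad(i\ge1).
\]
Here $\Box$ is the blank, $\hat y$ is the input with the initial state attached, and $f$ depends only on the machine.

Let $\Delta$ be the disjoint union of $\Gamma$, $D$ and $\{\#\}$. Let $z_i\in D^k$ represent $i\bmod N$, least significant bit first, and let $c_i=\#\tilde z_i\gamma_iz_i$. These blocks have length $\ell=2k+2$. A \emph{certificate} is a word $c_0\cdots c_m$, with $m\geq N$, that contains a letter carrying the accepting state. A certificate exists iff $y$ is accepted.

We claim that a word of $\Delta^+$ is a certificate iff it has none of the following defects.
\begin{enumerate}
\item It does not begin with $\#0^k\$0^k$; or two letters at distance $\ell$ belong to different sets among $\Gamma,D,\{\#\}$; or it has a suffix in $\#D^*+\Gamma(D+\varepsilon)^{k-1}$.
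\item It has a factor in $\Gamma b\Delta^{\ell-1}b$ or $b\Delta^{\ell-1}b\Gamma$ for some $b\in D$; or it has a factor in
\[
\Gamma D^*bc\,\Delta^{\ell-2}b'c'\qquad\text{or}\qquad cb\,\Delta^{\ell-2}c'b'D^*\Gamma
\]
for bits violating the condition ``$c\ne c'$ iff $(b,b')=(1,0)$''.
\item It has a factor in $\#0^*(\Gamma\setminus\{\$\})$ or $1D^*\$$.
\item It contains no accepting letter, or its sequence of $\Gamma$-letters has no prefix in $\$\hat y\Box^*\$$.
\item It belongs to $\Eq_k(\Delta^*\alpha D^*\#,\ \beta B_{\gamma\eta},\ \Delta^*)$ for some $\alpha,\beta,\gamma,\eta\in\Gamma$ with $\eta\neq f(\alpha,\beta,\gamma)$. Here $B_{\gamma\eta}$ is the fixed regular set of words in $D^*\#D^*\gamma\Delta^*\eta$ containing exactly one $\$$.
\end{enumerate}
Absence of defect 1 says that the word is in $(\#D^k\Gamma D^k)^+$ and starts with $c_0$. Given this, absence of defect 2 says that both addresses are incremented modulo $N$ from each block to the next. Absence of defect 3 then says that $\$$ occurs precisely in the blocks whose index is divisible by $N$. Absence of defect 4 fixes the first $N+1$ blocks and requires an accepting letter.

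In such a word, a match in defect 5 selects blocks $i\geq1$ and $j\geq i+2$ with equal addresses. Blocks $i-1,i,i+1,j$ carry $\alpha,\beta,\gamma,\eta$, and exactly one multiple of $N$ lies in $(i,j]$. Thus $j=i+N$. Conversely, every violation of the recurrence gives such a match. The claim follows by induction on the block index.

Defects 1--4 have regular expressions of length $O(k)$. For the prefix conditions, note that the words over an alphabet $\Lambda$ with no prefix in $\sigma L$ are described by $\varepsilon+(\Lambda\setminus\{\sigma\})\Lambda^*+\sigma K$, where $K$ describes the words with no prefix in $L$. Each prescribed letter therefore adds constant length. For defect 4, apply this over $\Gamma$ and substitute $\#D^*\gamma D^*$ for each letter $\gamma$. The result is exact on words without defect 1, which suffices.

Let $e$ be the union of the expressions $I\cap K$ for defects 1--4 and the constantly many expressions given by Proposition~\ref{prop:eq} for defect 5. Then $e$ is total iff $y$ is rejected. Using the $\{\Lp,\Rm\}$-expressions, $AF(e)$ proves \cl{expspace}-hardness.

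Using the expressions of linear length instead gives an instance of size $O(k)$ in which only the attack expression depends on $y$. Choose a language decidable in space $O(2^{|y|})$ but not in space $O(2^{|y|/2})$. Then $k=O(|y|)$, so no basic problem is decidable in space $2^{o(n)}$.

Finally, replace $t$ by the arguments $vt$ for $v\in\Delta^+$, with $vt$ attacked only by $v$. This is expressed by $(I\cap\Delta^+t)/t$. Every argument now has at most one attacker. The set $\{s\}\cup\Delta^+t$ is stable if $e$ is total, and is not admissible otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Parts (a) and (b) follow from Lemmas~\ref{lem:general} and~\ref{lem:expspacehard}. For (c), let $\Delta=\{0,1,\#,\$\}$, $\XC=\{s\}\cup\Delta^+\cup\Delta^+t$ and $S=\{s\}$. Let $s$ attack the words of
\[
\Eq_k\bigl((D+\#)^*\#,\ \Delta^*\$\Delta^*\#,\ (D+\#)^*\$\bigr).
\]
Let each $vt$ be attacked by its prefixes in $\Delta^*\$\Delta^*\$$, using the operation $/\Sigma^*$. By Proposition~\ref{prop:eq}, this instance has size $O(k)$.

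For $P\subseteq D^k$, let $\lambda(P)\in(\#D^k)^*$ list its members in a fixed order, and let $\tilde P=\{\tilde z:z\in P\}$. For $i\ge1$, the word $\lambda(\tilde P)\$\lambda(Q_1)\$\cdots\lambda(Q_i)\$$ is attacked by $s$ iff $P$ meets $Q_i$. Hence
\begin{equation}\label{eq:hit}
\lambda(\tilde P)\$\lambda(Q_1)\$\cdots\lambda(Q_m)\$\,t\in\FC(S)\iff P\cap Q_i\neq\emptyset\text{ for all }i\le m .
\end{equation}
Put $x_P=\lambda(\tilde P)\$$. For a family $\mathcal Q=\{Q_1,\dots,Q_m\}$, let $y_{\mathcal Q}$ be the rest of the word in \eqref{eq:hit}.

If $\mathcal Q(P)$ is the family of singleton subsets of $P$, then $x_{P'}y_{\mathcal Q(P)}\in\FC(S)$ iff $P\subseteq P'$. In an \cl{nfa} for $\FC(S)$, fix for each $P$ an accepting run on $x_Py_{\mathcal Q(P)}$ and consider its state after $x_P$. If these states coincide for $P$ and $P'$, splicing the runs gives $P\subseteq P'\subseteq P$. So there are at least $2^{2^k}$ states.

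Now let $\mathcal Q$ range over families of subsets of $D^k$ of size $2^{k-1}$. For $Q$ of that size, \eqref{eq:hit} shows that $x_{D^k\setminus Q}\,y_{\mathcal Q}\in\FC(S)$ iff $Q\notin\mathcal Q$. A right-to-left \cl{dfa} must therefore reach different states on all the words $y_{\mathcal Q}$, of which there are $2^{\binom{2^k}{2^{k-1}}}$.
\end{proof}

\subsection{Proofs of Section \ref{sec:main}: lower bounds for grounded and preferred semantics}

We start with two reductions. Given regular expressions for the sets of arguments involved, both take polynomial time and introduce no shifts. Call an argument \emph{decisive} if it belongs either to some stable extension or to no admissible set.

\begin{lem}\label{lem:hub}
Let $x$ be decisive. Add an argument $z$ that attacks every argument, including itself, and is attacked by $x$. The following are equivalent: $x$ is credulously accepted in the old framework; the new framework has a stable extension; $\emptyset$ is not preferred in the new framework. The construction preserves finitariness.
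\end{lem}

\begin{proof}
If $x$ is credulously accepted, it lies in a stable extension, which remains stable. A stable extension of the new framework is non-empty and admissible, so $\emptyset$ is then not preferred. A non-empty admissible set of the new framework omits $z$ and must contain $x$ in order to attack $z$. It is also admissible in the old framework. Finally, $z$ has two attackers and every other argument gains one.
\end{proof}

\begin{lem}\label{lem:bipartite}
Let a framework be bipartite with sides $P,Q$, meaning that every attack joins the two sides. Let $G$ be its grounded extension and let $p\in P$.
\begin{enumerate}
\item[a.] If attacks from $p$ to all of $Q$ are added, then $P$ is the new grounded extension iff $p\in G$.
\item[b.] If instead a new argument $x$ is added, attacked only by $p$ and attacking nothing, then $x$ is decisive, and it is credulously accepted iff $p\notin G$.
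\end{enumerate}
\end{lem}

\begin{proof}
The set $\FC(Z)\cap P$ depends only on $Z\cap P$, and likewise for $Q$. So $G\cap P$ is the least fixed point of $\Phi(Z)=\FC(Z)\cap P$ on subsets of $P$.

For (a), the new operator agrees with $\Phi$ on sets omitting $p$, and has value $P$ on sets containing $p$. If $p\notin G$, then $G\cap P$ remains a fixed point, so the new grounded extension omits $p$. If $p\in G$, the new grounded extension contains $p$, because the operator has only increased. It then contains $P$ and, being conflict-free, equals $P$.

For (b), put $x$ in $Q$. This changes neither $\Phi$ nor $G\cap P$. If $p\in G$, every complete extension attacks $x$, so $x$ lies in no admissible set. Otherwise $x$ belongs to $E=(G\cap P)\cup(Q\setminus G^+)$. This set is conflict-free, since all attackers of $G$ lie in $G^+$. It attacks $Q\cap G^+$. It also attacks every member of $P\setminus G$, since such an argument has an attacker outside $G^+$. Thus $E$ is stable.
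\end{proof}

By these lemmas, the question ``$p\in G$?'' for bipartite $O$-specifications, with sides given by regular expressions, reduces to $\cl{ver}_{gr}$, to $\cl{ver}_{pr}$, and to the complements of $\cl{ca}_{adm}$ and $\cl{exist}_{stab}$, all within the same fragment.

\begin{lem}\label{lem:member}
For such bipartite $O$-specifications, deciding $p\in G$ is:
\begin{enumerate}
\item[a.] \cl{pspace}-hard for $O=\emptyset$;
\item[b.] \cl{exptime}-hard for $O=\{\Rp\}$ and for $O=\{\Lp\}$;
\item[c.] $\Pi^1_1$-hard for $O=\{\Lm,\Rp\}$ and for $O=\{\Lp,\Rm\}$;
\item[d.] $\Sigma^0_1$-hard for $O=\{\Lm,\Rm\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The framework $AF(I\cap K)$ has sides $\{s,t\}$ and $\Delta^+$, and $t\in G$ iff $\Delta^+\subseteq K$.

\smallskip
(b) Take an alternating polynomial-space machine and an input. We may assume that all computations halt, that universal and existential configurations alternate starting with a universal one, and that a configuration without successors is accepting iff it is universal. Code configurations by words in $\Gamma^k$, with $k$ polynomial in the input length. Let $\XC=(\Gamma^k)^+$, and let $P$ and $Q$ consist of the words with an odd and an even number of blocks respectively.

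A word $wc$ with last block $c$ is to be attacked by $wcc'$ for each successor $c'$ of $c$. For a fixed instruction, the condition that it transforms the configuration $c$ into $c'$ is a conjunction of $k$ conditions. Each relates one letter of $c'$ to at most three letters of $c$, at fixed distances from the end of the word, and so has a regular expression of length $O(k)$. The attack expression is thus a union, over the instructions, of expressions $(I\cdot\Gamma^k)\cap K_1\cap\dots\cap K_k$.

Let $p$ be the initial configuration. Following attacks backwards from $p$ leads only to genuine computation histories. A history in $P$ belongs to $G$ iff each of its one-step extensions has a one-step extension in $G$. By induction on the finite computation tree, $p\in G$ iff the machine accepts. Fact~\ref{fact:tools}(b) gives the result for $\{\Rp\}$, and reversing all words gives it for $\{\Lp\}$.

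\smallskip
(c) We use machines with a finite set $C$ of states and a queue over an alphabet $\Gamma$. A state $q$ is a halting, writing or reading state. A writing state appends any word of a regular set $K_q$ and passes to a specified state $q'$. A reading state removes the first letter $\gamma$ and passes to $\delta(q,\gamma)$. These machines simulate Turing machines in the usual way, by rotating the tape contents and an end marker through the queue, and never need to read an empty queue. With $K_q=1^*0$ they can also choose an arbitrary natural number.

Given a computable tree $T\subseteq\mathbb N^*$, construct a machine that starts with an empty queue, chooses numbers one at a time, and halts as soon as the chosen sequence leaves $T$. It has an infinite run iff $T$ has an infinite branch.

Let $\bar C$ be a disjoint copy of $C$, and put $\Sigma=\Gamma\cup C\cup\bar C$, $P=\Sigma^*C$ and $Q=\Sigma^*\bar C$. A word $v\in\Sigma^*q$ represents the configuration with state $q$ whose queue consists of the $\Gamma$-letters of $v$. Each word $w\bar q$ has the single attacker $w\bar qq$. The attackers of $v\in\Sigma^*q$ are:
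\begin{itemize}
\item none, if $q$ is a halting state;
\item the words of $vK_q\overline{q'}$, if $q$ is a writing state;
\item $tl(v)\,\overline{\delta(q,\gamma)}$, if $q$ is a reading state and $v$ begins with $\gamma\in\Gamma$;
\item $tl(v)\,\bar q$, if $q$ is a reading state and $v$ begins with a letter outside $\Gamma$.
\end{itemize}
The case distinctions are regular, so this is a $\{\Lm,\Rp\}$-specification.

Let $p$ be the one-letter word given by the initial state. Following two attacks backwards from a word of $P$ either performs a machine step or discards a leading state letter. Starting from $p$, only finitely many discards can occur in succession, since the queue is non-empty in reading states. So there is an infinite backward path from $p$ iff the machine has an infinite run.

Every member of $Q$ has exactly one attacker. Hence $v\in\Phi(Z)$ iff all words two backward steps from $v$ lie in $Z$. The least fixed point $G\cap P$ therefore consists of the words of $P$ from which no infinite backward path starts. Thus $p\in G$ iff $T$ has no infinite branch, and Fact~\ref{fact:tools}(f) applies. Reversing all words, with $/\Sigma$ in place of $tl$, gives the result for $\{\Lp,\Rm\}$.

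\smallskip
(d) Let $g_0,g_1:\Theta^*\to D^*$ be an instance of Post's problem, with $\Theta$ non-empty and disjoint from $D\cup\{\Box,\#\}$. Put $Y=\Theta(\Box^3\Theta)^*\#D^*$. For $b\in\{0,1\}$, the \emph{$b$-seeds} are the words $i\#g_b(i)$, and the \emph{$b$-children} of $w\in Y$ are the words $i\Box^3w\,g_b(i)$, where $i\in\Theta$. The $b$-seeds and their descendants form the set
\[
L_b=\{i_m\Box^3\cdots\Box^3i_1\#g_b(i_1\cdots i_m):m\ge1\}.
\]
The instance has a solution iff $L_0\cap L_1\ne\emptyset$. A $b$-child determines its parent and is not a seed. It therefore belongs to $L_b$ iff its parent does.

For $w\in Y$ put $H_b(w)=\Box^{2b}w$ and $N_b(w)=\Box^{2b+1}w$. If $w'=i\Box^3w\,g_b(i)$, then
\begin{equation}\label{eq:child}
H_b(w')=\Box^{2b}\,i\,\Box^{2-2b}\,N_b(w)\,g_b(i).
\end{equation}
Take as arguments all $H_b(w)$, $N_b(w)$ and $\Box^4w$, and three fresh letters $r,q,p$. The attacks are
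\begin{gather*}
r\to H_b(w)\ \ (w\text{ a $b$-seed}),\qquad H_b(w)\to N_b(w),\\
N_b(w)\to H_b(w')\ \ (w'\text{ a $b$-child of }w),\\
H_b(w)\to\Box^4w,\qquad \Box^4w\to q,\qquad q\to p .
\end{gather*}
The attacks involving fresh letters need no shifts. In the others the attacker is obtained by applying $tl$ at most four times and, in the case of \eqref{eq:child}, taking the quotient by $g_b(i)$. So this is a $\{\Lm,\Rm\}$-specification. It is bipartite, with $Q$ consisting of $q$ and the words $H_b(w)$.

Induction on $|w|$ shows that if $w\in L_b$, then $H_b(w)\in G^+$ and $N_b(w)\in G$, whereas if $w\notin L_b$, then $H_b(w)\in G$. Thus $\Box^4w\in G$ iff $w\in L_0\cap L_1$. It follows that $p\in G$ iff the instance has a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finitary}]
Membership is Fact~\ref{fact:source}(b). For hardness, keep the notation of Lemma~\ref{lem:member}(d). Take as arguments all $H_b(w)$ and $N_b(w)$ and a fresh letter $x$, with the attacks
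\begin{gather*}
H_b(w)\to x\ \ (w\text{ a $b$-seed}),\qquad N_b(w)\to H_b(w),\\
H_b(w')\to N_b(w)\ \ (w'\text{ a $b$-child of }w),\qquad N_1(w)\to N_0(w).
\end{gather*}
This framework is finitary. By \eqref{eq:child}, every attacker of an argument other than $x$ is obtained by adding fixed words at its two ends. So the framework has a $\{\Lp,\Rp\}$-specification.

The only attacker of $H_b(w)$ is $N_b(w)$. An admissible set containing $x$ must therefore contain $N_b(w)$ for every $b$-seed $w$ and, inductively, for every $w\in L_b$. Conflict-freeness then forces $L_0\cap L_1=\emptyset$.

Conversely, suppose $L_0\cap L_1=\emptyset$, and let
\[
E=\{x\}\cup\bigcup_{b\in\{0,1\}}\bigl(\{N_b(w):w\in L_b\}\cup\{H_b(w):w\in Y\setminus L_b\}\bigr).
\]
This set is conflict-free, because $b$-seeds belong to $L_b$, $b$-children of members of $L_b$ belong to $L_b$, and $L_0,L_1$ are disjoint. If $w\in L_b$, then $H_b(w)$ is attacked by $N_b(w)\in E$. If $w\notin L_b$, then any $b$-child $w'$ of $w$ lies outside $L_b$, so $N_b(w)$ is attacked by $H_b(w')\in E$. Thus $E$ is stable.

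So $x$ is decisive, and it is credulously accepted iff the instance has no solution. Fact~\ref{fact:tools}(e) and Lemma~\ref{lem:hub} give $\Pi^0_1$-hardness of both problems. They also show that $\cl{ver}_{pr}$ is undecidable for $\{\Lp,\Rp\}$-specifications.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:grounded}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lower bounds persist when $O$ is enlarged. Parts (a) and (b) follow from Lemmas~\ref{lem:general}, \ref{lem:pspace}, \ref{lem:pspacehard} and~\ref{lem:expspacehard}.

In part (c), the decidable upper bounds are Lemmas~\ref{lem:exptime} and~\ref{lem:row1}. For the $\Pi^1_1$ bounds, note that the attack relation is decidable uniformly in the specification. Being admissible, stable or a fixed point of $\FC$ is therefore an arithmetical property of a set $Z$. Now $S$ is grounded iff it is a fixed point contained in every fixed point, and $S$ is preferred iff it is admissible and no admissible $Z$ properly contains it. These conditions, like the complements of $\cl{ca}_{adm}$ and $\cl{exist}_{stab}$, need just one universal set quantifier.

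The undecidable entry in row 3 was established in the proof of Theorem~\ref{thm:finitary}. All other lower bounds follow from Lemma~\ref{lem:member}, through Lemmas~\ref{lem:hub} and~\ref{lem:bipartite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grounded}]
Lemma~\ref{lem:exptime} gives the algorithm for rows 1--3. In any other row, comparing the returned automaton with the automaton for $S$ would decide $\cl{ver}_{gr}$, contrary to Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Altenbernd} J.-H. Altenbernd. On bifix systems and generalizations. In \emph{Proc. LATA}, 2008.

\bibitem{ASM24} U. Andrews and L. San Mauro. On computational problems for infinite argumentation frameworks: The complexity of finding acceptable extensions. In \emph{Proc. NMR}, CEUR Workshop Proceedings 3835, 2024.

\bibitem{ASMfin} U. Andrews and L. San Mauro. Complexity in finitary argumentation (extended version). arXiv:2508.16986, 2025.

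\bibitem{ASMgr} U. Andrews and L. San Mauro. On the complexity of the grounded semantics for infinite argumentation frameworks. arXiv:2511.22376, 2025.

\bibitem{BCDG} P. Baroni, F. Cerutti, P. E. Dunne and M. Giacomin. Automata for infinite argumentation structures. \emph{Artificial Intelligence}, 203:104--150, 2013. Also arXiv:1810.04892.

\bibitem{BG} W. Bekker and V. Goranko. Symbolic model checking of tense logics on rational Kripke models. arXiv:0810.5516, 2008.

\bibitem{Birget} J.-C. Birget. Intersection and union of regular languages and state complexity. \emph{Information Processing Letters}, 43, 1992.

\bibitem{Caucal} D. Caucal. On infinite transition graphs having a decidable monadic theory. \emph{Theoretical Computer Science}, 290, 2003.

\bibitem{CKS} A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. \emph{Journal of the ACM}, 28, 1981.

\bibitem{DT} Y. Dimopoulos and A. Torres. Graph theoretical structures in logic programs and default theories. \emph{Theoretical Computer Science}, 170, 1996.

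\bibitem{Dung} P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77:321--357, 1995.

\bibitem{Furer} M. F\"urer. The complexity of the inequivalence problem for regular expressions with intersection. In \emph{Proc. ICALP}, 1980.

\bibitem{HU} J. E. Hopcroft and J. D. Ullman. \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, 1979.

\bibitem{KKO} J. Karhum\"aki, M. Kunc and A. Okhotin. Communication of two stacks and rewriting. In \emph{Proc. ICALP}, 2006.

\bibitem{Kozen} D. Kozen. Lower bounds for natural proof systems. In \emph{Proc. FOCS}, 1977.

\bibitem{KV} O. Kupferman and M. Y. Vardi. An automata-theoretic approach to reasoning about infinite-state systems. In \emph{Proc. CAV}, 2000.

\bibitem{KL} D. Kuske and M. Lohrey. Some natural decision problems in automatic graphs. \emph{Journal of Symbolic Logic}, 75, 2010.

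\bibitem{MNS} W. Martens, F. Neven and T. Schwentick. Complexity of decision problems for XML schemas and chain regular expressions. \emph{SIAM Journal on Computing}, 39(4):1486--1530, 2009.

\bibitem{MS} A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In \emph{Proc. 13th Symposium on Switching and Automata Theory}, 1972.

\bibitem{Rabin} M. O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Transactions of the AMS}, 141:1--35, 1969; and \emph{Automata on Infinite Objects and Church's Problem}, AMS, 1972.

\bibitem{Rogers} H. Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{Vardi} M. Y. Vardi. Reasoning about the past with two-way automata. In \emph{Proc. ICALP}, 1998.

\bibitem{XuLuo} J. Xu and J. Luo. Complexity of grounded semantics and preferred semantics in finitary argumentation frameworks. arXiv:2610.12008, 2026.

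\end{thebibliography}
\end{document}
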